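\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\La}{\mathcal{L}^{adv}}
\newcommand{\Lh}{\widehat{\mathcal{L}}^{adv}}

\begin{document}

\title{Correlated Weight Perturbations Remove the Depth Factor from PAC-Bayesian Robust Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectrally normalized PAC-Bayesian bounds control the robust generalization gap of a ReLU network with $n$ layers of width $h$ through the complexity $n^2h\ln(nh)\,\Gamma^2S$. Here $\Gamma$ is the inverse normalized margin and $S$ is the sum of the stable ranks of the layers. Jin, Yi, Huang, Schewe and Huang extended this bound to correlated weight perturbations, but their extension is smallest when the correlations vanish. We show that correlations matched to the trained weights reduce the complexity to $hS(\Gamma^2+\ln n)$. This gains a factor of order at least $n^2$ for every network, with no additional assumption. The key is a deterministic perturbation bound in which a maximum over the layers replaces the usual sum. We also prove a robust bound with complexity $\Gamma^8S^2$ up to logarithms, which contains neither the depth, nor the width, nor the input dimension. A lower bound shows that, for polylogarithmic $\Gamma$, the resulting order $S\min\{h,S\}$ is optimal up to logarithmic factors.
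\end{abstract}

\begin{IEEEkeywords}
Adversarial robustness, PAC-Bayes, second-order statistics, stable rank, sample complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{dversarial} training \cite{madry} produces networks that resist attacks on the training set, yet these networks can remain vulnerable on fresh data. Robust generalization bounds measure how large this gap can be. For a ReLU network with $n$ layers of width $h$ and a sample of size $m$, the PAC-Bayesian bound of Xiao, Sun and Luo \cite{xiao23} is of order
\[
\sqrt{n^2h\ln(nh)\,\Gamma^2S/m}.
\]
The quantity $\Gamma$ is the product of the spectral norms and the radius of the attacked inputs, divided by the margin. The quantity $S$ is the sum of the stable ranks. Depth is thus charged twice: once through the sum $S$, and once through the factor $n^2$, which comes from adding up the effects of noise in the different layers.

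Jin et al.\ \cite{s2o} allow this noise to be correlated, and bound the robust gap in terms of its second-order statistics. Their result motivates the S$^2$O regularizer. In that bound, however, a correlation can only increase the complexity, so the factor $n^2h\ln(nh)$ remains.

We show that suitable correlations remove the factor $n^2$. The noise in each layer should be weak along the singular directions which that layer transmits almost without loss, on both its input side and its output side. Every layer can then be perturbed at a level that does not decrease with $n$, and the output stays stable at all inputs simultaneously. This uniformity is what the robust loss requires.

\subsection{Related work}

The spectrally normalized PAC-Bayesian bound is due to Neyshabur, Bhojanapalli and Srebro \cite{nbs}. Farnia, Zhang and Tse \cite{farnia} adapted it to particular attacks, and Xiao et al.\ \cite{xiao23} to the worst attack in a ball. Jin et al.\ \cite{s2o} introduced correlation matrices into the latter bound. For the standard loss, Yi et al.\ \cite{yi} optimize anisotropic Gaussian posteriors through sensitivity matrices, which avoids the factor $\ln(nh)$.

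Covering numbers give a second family of results. Xiao et al.\ \cite{xiao24} extend the method of Bartlett, Foster and Telgarsky \cite{bft} to the robust loss. Up to logarithms their complexity is $\Gamma^2(\sum_l a_l^{2/3})^3$, where $a_l$ is the ratio of the entrywise $\ell_1$ norm of layer $l$ to its spectral norm. For the standard loss, Arora et al.\ \cite{arora} and Ledent, Alves and Lei \cite{ledent} exploit approximate low rank.

The closest technique is that of Shamir \cite{shamir}. For the standard loss he obtains a width-free bound governed by $\Gamma^4\sum_l r_lr_{l+1}$, where $r_l$ is the stable rank of layer $l$. He charges the variance of a random compression of each layer to the squared norm that the signal loses there, and these losses telescope. We use the same accounting. His estimate holds in expectation at an input fixed before the compression is drawn, so it does not cover an attacker whose input depends on the network. Our new step is a perturbation for which the estimate is deterministic.

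We also borrow several tools. Defect operators and the inequality \eqref{eq:julia} are classical in dilation theory \cite{nagy}. Our prior is the spectral Student prior of Dalalyan \cite{dalalyan} with more degrees of freedom. Our sampling lemma follows the chaining argument of Rudelson \cite{rudelson}, and related ReLU coresets appear in \cite{mai}. In the lower bound the attacker supplies a proof, as in proofs of proximity \cite{bghsv}, for a nested code in the spirit of Kumar and Mon \cite{kumar}.

\subsection{Motivation and contributions}

We ask which of the architectural factors in the bound of \cite{s2o} are needed. Call $\Omega$ a \emph{complexity} if the robust gap is $\Oh(\sqrt{(\Omega+\ln(m/\delta))/m})$ with probability $1-\delta$, for all networks at once.

\smallskip
\noindent\emph{Sketch for Section~\ref{sec:upper}. A log-determinant of the weight matrices is a complexity (Theorem~\ref{thm:main}), and it is at most $2hS(\Gamma^2+\ln n)$. Up to logarithms, $\Gamma^8S^2$ is also a complexity (Theorem~\ref{thm:size}).}

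\smallskip
\noindent\emph{Sketch for Section~\ref{sec:lower}. Already for polylogarithmic $\Gamma$, no complexity can be smaller than $S\min\{h,S\}$ in the worst case, up to logarithms (Theorem~\ref{thm:lower}).}

\begin{rem}
Since $S\ge n$, the bounds still depend on depth through $S$. The lower bound shows that this dependence is necessary. We do not claim that the powers of $\Gamma$ or the logarithms are optimal.
\end{rem}

\section{Preliminaries}

\subsection{Basic notation}

The training set consists of $m\ge8$ i.i.d.\ pairs $(x,y)$ with $x\in\R^d$, $\|x\|\le B$ and $y\in\{1,\dots,n_y\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. A \emph{contraction} is a matrix of norm at most one. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $\phi$ be the ReLU. A network with $n\ge2$ layers is
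\[
f_w(x)=W_n\phi(W_{n-1}\cdots\phi(W_1x)\cdots),
\]
where each $W_l$ is nonzero and has at most $h$ rows and columns. For an attack radius $\epsilon\ge0$ and a margin $\gamma>0$, put
\[
\Gamma=\Gamma(w):=\frac{B+\epsilon}{\gamma}\prod_{l=1}^n\|W_l\|,\qquad
S=S(w):=\sum_{l=1}^n\frac{\|W_l\|_F^2}{\|W_l\|^2}.
\]
Then $n\le S\le nh$, and $\Gamma^2S=(B+\epsilon)^2\Phi(f_w)/\gamma^2$ for the spectral complexity $\Phi$ of \cite{nbs,xiao23}.

\subsection{Robust margin loss}

The margin $M(v,y):=v[y]-\max_{j\ne y}v[j]$ is $2$-Lipschitz in $v$ for the $\ell_\infty$ norm. Define
\[
\RM_w(x,y):=\inf_{\|x'-x\|\le\epsilon}M(f_w(x'),y),\qquad
\La_\gamma(f_w):=\Pro\big[\RM_w(x,y)\le\gamma\big],
\]
and let $\Lh_\gamma(f_w)$ be the empirical version of this loss. If $\Gamma\le1/2$, then $\Lh_\gamma(f_w)=1$ and every upper bound is trivial. We therefore assume $\Gamma>1/2$ when proving and comparing upper bounds.

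\subsection{PAC-Bayesian bound}

We use the following standard consequence of the PAC-Bayesian theorem.

\begin{lem}\label{lem:pb}
Let $P$ be a prior on a parametrized family of real functions $g(x,y)$. With probability at least $1-\delta$, the following holds for all $w$ and all posteriors $Q$. If $\Pro_{g\sim Q}[\,|g(x,y)-\RM_w(x,y)|>\gamma/2\,]\le1/m$ for every $(x,y)$, then
\[
\La_0(f_w)\le\Lh_\gamma(f_w)+\frac2m+\sqrt{\frac{\KL(Q\|P)+\ln(2\sqrt m/\delta)}{2m}}.
\]
\end{lem}
\begin{proof}
By \cite{mcallester,maurer}, the square root bounds the difference between the expected and empirical $Q$-averages of the loss $\mathbf 1[g\le\gamma/2]$. At every $(x,y)$ we have
$\mathbf 1[\RM_w\le0]-\frac1m\le\Pro_Q[g\le\gamma/2]\le\mathbf 1[\RM_w\le\gamma]+\frac1m$.
\end{proof}

We next recall the result to be improved. Jin et al.\ perturb layer $l$ by an $h\times h$ Gaussian matrix $U_l$ whose entries have variance $\sigma^2$ and correlation matrix $R_l$. They set $R^c_l=\E[U_l^\top U_l]/\sigma^2$ and $R^r_l=\E[U_lU_l^\top]/\sigma^2$. The complexity in \cite[Theorem III.2]{s2o} is
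\[
\Omega_{\mathrm{S^2O}}=c_{n,h}^2\,\Gamma^2S\Big(\sum_l\big(\|R^c_l\|^{1/2}+\|R^r_l\|^{1/2}\big)\Big)^2-\gamma^{-2}\sum_l\ln\det R_l,
\]
with $c_{n,h}^2\asymp\ln(nh)$. Their Theorem III.5 replaces this by an upper estimate. The diagonal entries of $R_l$ equal $1$, and those of $R_l^c$ and $R_l^r$ equal $h$. Hence $\det R_l\le1$ and $\|R^c_l\|,\|R^r_l\|\ge h$, so that
\begin{equation}\label{eq:old}
\Omega_{\mathrm{S^2O}}\ge4c_{n,h}^2\,n^2h\,\Gamma^2S,
\end{equation}
with equality when all $R_l=I$.

\section{Second-order statistics and the depth factor}\label{sec:upper}

Section~\ref{sec:A} constructs the correlated perturbation and derives the main bound. Section~\ref{sec:B} combines it with neuron sampling to remove the width as well.

\subsection{Robust generalization bound with matched correlation matrices}\label{sec:A}

\begin{dfn}[Defect matrices]
The defect matrices of a contraction $V$ are $D:=(I-V^\top V)^{1/2}$ and $E:=(I-VV^\top)^{1/2}$.
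\end{dfn}

Thus $\|Da\|^2=\|a\|^2-\|Va\|^2$ is the squared norm that $a$ loses in the layer.

\begin{prop}[Bound for the perturbed network]\label{prop:pert}
Let $V_1,\dots,V_n$ be contractions with defect matrices $D_l,E_l$. Let $\widetilde V_l=V_l+E_lK_lD_l$, where $\max_l\|K_l\|\le\eta\le1/4$. Then every $\widetilde V_l$ is a contraction, and
\[
\|f_{\widetilde V}(x)-f_V(x)\|\le2\eta\|x\|\qquad\text{for all }x.
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

We apply this with random $K_l$ whose law is invariant under rotations on both sides. The perturbation $U_l=E_lK_lD_l$ then has the second-order statistics
\[
\E[U_l^\top U_l]\propto I-V_l^\top V_l,\qquad \E[U_lU_l^\top]\propto I-V_lV_l^\top .
\]
Narrowing the posterior in the leading singular directions has only a logarithmic cost, which gives our main result.

\begin{thm}[Robust generalization bound with matched correlations]\label{thm:main}
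For any $\gamma,\delta>0$, with probability at least $1-\delta$, every $w$ satisfies
\[
\La_0(f_w)\le\Lh_\gamma(f_w)+\Oh\Bigg(\sqrt{\frac{\Omega(w)+\ln\frac m\delta}{m}}\Bigg),\qquad
\Omega(w):=h\sum_{l=1}^n\sum_i\ln\Big(1+\frac{\Gamma^2s_{l,i}^2}{1-s_{l,i}^2+1/n}\Big),
\]
where the $s_{l,i}$ are the singular values of $W_l/\|W_l\|$ and the implied constant is absolute.
\end{thm}

\begin{cor}\label{cor:main}
Every $w$ satisfies
\[
\Omega(w)\le\min\Big\{2hS(\Gamma^2+\ln n),\ \ h\ln(1+n\Gamma^2)\sum_l\operatorname{rank}W_l\Big\}.
\]
\end{cor}
\begin{proof}See Appendix~\ref{app:main} for both statements.\end{proof}

\begin{rem}
By \eqref{eq:old}, we have $\Omega(w)\le C\,\Omega_{\mathrm{S^2O}}/n^2$ for every network with $\Gamma>1/2$ and every choice of correlation matrices in \cite{s2o}. Once $\Gamma^2\ge\ln n$, the whole factor $n^2\ln(nh)$ disappears and
\[
\Omega(w)\le4(B+\epsilon)^2h\,\Phi(f_w)/\gamma^2 .
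\]
The proof uses only that attacked inputs have norm at most $B+\epsilon$, so it covers any threat model with this property.
\end{rem}

\subsection{Robust generalization bound without width or input dimension}\label{sec:B}

Proposition~\ref{prop:pert} also shows that deleting all singular values up to $\tau$, in all normalized layers at once, moves the output by $\Oh(\tau)$ at any depth. Between two layers of low rank, a ReLU layer is a gradient step on a convex function of few variables. Approximating the values of this function with few neurons yields the following bound.

\begin{thm}[Size-independent robust generalization bound]\label{thm:size}
For any $\gamma,\delta>0$, with probability at least $1-\delta$, every $w$ satisfies
\[
\La_0(f_w)\le\Lh_\gamma(f_w)+\Oh\Bigg(\sqrt{\frac{\Gamma^8S^2\ln^4(mn_y)+\ln\frac m\delta}{m}}\Bigg),
\]
where the implied constant is absolute.
\end{thm}
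\begin{proof}See Appendix~\ref{app:size}.\end{proof}

\begin{rem}
No entry of a matrix exceeds its spectral norm, so the ratios $a_l$ of \cite{xiao24} are at least the stable ranks. Hence $(\sum_la_l^{2/3})^3\ge S^2$, and the left side can be arbitrarily large for fixed $S$. For fixed $\Gamma$ and up to logarithms, Theorem~\ref{thm:size} therefore improves that bound too, although its power of $\Gamma$ is higher. Without an attacker, the width-free bound of \cite{shamir} is smaller than Theorem~\ref{thm:size}.
\end{rem}

\section{Tightness of the bounds}\label{sec:lower}

For polylogarithmic $\Gamma$, the two theorems give the complexity $S\min\{h,S\}$ up to logarithms. This is optimal over essentially the whole range $n\le S\le nh$.

\begin{thm}[Lower bound on the robust generalization gap]\label{thm:lower}
There are absolute constants $c,C$ with the following property. Let $n\ge8$ and $4n\le S_0\le nh$. Put $H=\min\{h,S_0\}$ and $\Lambda=\ln S_0$, and suppose $H\ge C\Lambda^2$. Then there are $B,\epsilon,\gamma>0$ and a distribution with $d\le h$ and $n_y=2$ such that, for every $m$,
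\[
\E\sup_w\Big[\La_0(f_w)-\Lh_\gamma(f_w)\Big]\ge c\min\Bigg\{1,\sqrt{\frac{S_0H}{\Lambda^2m}}\Bigg\}.
\]
The supremum is over networks with $n$ layers, width at most $h$, $S(w)\le S_0$ and $\Gamma(w)\le C\Lambda^8$.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{rem}
On this class the worst-case robust gap is therefore $\min\{1,\sqrt{S_0\min\{h,S_0\}/m}\}$, up to powers of $\ln(S_0m)$. The lower bound concerns guarantees that hold for all networks in the class, as those of \cite{xiao23,s2o} do. It does not exclude better guarantees for a particular training algorithm.
\end{rem}

\section{Conclusion}

Second-order statistics matched to the trained weights remove the factor $n^2$ from the spectrally normalized robust bound. At polylogarithmic inverse margins, the dependence of the robust gap on depth, width and total stable rank is now determined up to logarithms. The optimal power of $\Gamma$ remains open. We have not tested whether $\Omega(w)$ is useful as a regularizer.

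\appendices

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

We first bound the divergence for one layer, and then choose the noise level.

For $p,q\le h$ and $\nu=64h$, let $\pi$ be the law of $Z=(G_1G_1^\top)^{-1/2}G_2$, where $G_1\in\R^{p\times\nu}$ and $G_2\in\R^{p\times q}$ are independent standard Gaussian matrices. This is a matrix Student law. Integrating out the Wishart matrix $G_1G_1^\top$ gives the density
\[
\pi(Z)\propto e^{-\frac{\nu+q}2\psi(Z)},\qquad\psi(Z):=\ln\det(I+ZZ^\top).
\]
Each of the bounds $\|G_2\|\le\sqrt p+\sqrt q+t$ and $s_{\min}(G_1)\ge\sqrt\nu-\sqrt p-t$ fails with probability at most $e^{-t^2/2}$ \cite{ds}. Taking $t=2\sqrt h$ shows that $\|Z\|\le1$ with probability at least $1/2$. Let $Z'$ have the law $\pi$ conditioned on this event.

\begin{lem}[Divergence for one layer]\label{lem:kl}
Let $V\in\R^{p\times q}$ have singular values $v_i<1$ and defect matrices $D,E$. For $\eta>0$,
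\[
\KL\big(V+\eta EZ'D\,\big\|\,\eta Z\big)\le\ln2+33h\sum_i\ln\Big(1+\frac{(1+\eta^{-2})v_i^2}{1-v_i^2}\Big).
\]
\end{lem}
\begin{proof}
Divide both matrices by $\eta$, and put $X=V/\eta$ and $Y=EZ'D$. The map $Z\mapsto EZD$ has determinant $(\det E)^q(\det D)^p=\prod_i(1-v_i^2)^{(p+q)/2}$. The density of $Z'$ is at most twice that of $Z$. Hence the divergence is at most
\[
\ln2-\frac{p+q}2\sum_i\ln(1-v_i^2)+\frac{\nu+q}2\,\E\big[\psi(X+Y)-\psi(Z')\big].
\]
The law of $Y$ is symmetric and $\ln\det$ is concave, so
\[
\E\psi(X+Y)=\E\frac{\psi(X+Y)+\psi(X-Y)}2\le\E\ln\det(I+XX^\top+YY^\top)\le\psi(X)+\E\psi(Y).
\]
The last step is $\det(I+A+A')\le\det(I+A)\det(I+A')$ for positive semidefinite $A,A'$. Multiplication by contractions does not increase singular values, so $\psi(Y)\le\psi(Z')$. Finally, $\psi(X)=\sum_i\ln(1+v_i^2/\eta^2)$, and both coefficients above are at most $33h$.
\end{proof}

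\noindent\emph{Proof for Theorem~\ref{thm:main}.}
Let $j\ge0$ be the least integer with $2^j\ge(1+1/n)^{n/2}\Gamma$. Then $2^j\le4\Gamma$. Put $V_l=W_l/(\|W_l\|\sqrt{1+1/n})$, and multiply $V_1$ by the further factor $2^{-j}(1+1/n)^{n/2}\Gamma\le1$. By homogeneity,
\[
f_w=b_jf_V,\qquad b_j:=\frac{2^j\gamma}{B+\epsilon}.
\]
Set $\eta_j=2^{-j}/8$.

The prior draws $j\ge0$ with probability $2^{-j-1}$ and then independent layers $\eta_jZ_l$. The function $g$ is the robust margin of $b_j$ times the resulting network. This prior does not depend on $w$. The posterior fixes the value of $j$ chosen above and draws independent layers $V_l+\eta_jE_lZ'_lD_l$.

By Proposition~\ref{prop:pert}, every posterior draw changes the output by at most $2\eta_jb_j(B+\epsilon)=\gamma/4$ on the whole ball of radius $B+\epsilon$. Thus $|g-\RM_w|\le\gamma/2$ always, and Lemma~\ref{lem:pb} applies.

The singular values $v_{l,i}$ of $V_l$ satisfy
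\[
\frac{v_{l,i}^2}{1-v_{l,i}^2}\le\frac{s_{l,i}^2}{1-s_{l,i}^2+1/n},
\]
and $1+\eta_j^{-2}\le1028\,\Gamma^2$. Lemma~\ref{lem:kl} and the inequality $\ln(1+Ct)\le C\ln(1+t)$ for $C\ge1$ give
\[
\KL(Q\|P)\le(j+1+n)\ln2+C\,\Omega(w).
\]
Each layer has a singular value $s_{l,i}=1$, so $\Omega(w)\ge n\ln(1+n\Gamma^2)$. This absorbs the first term. \hfill$\square$

\medskip
\noindent\emph{Proof for Corollary~\ref{cor:main}.}
Each logarithm in $\Omega(w)$ is at most $\ln(1+n\Gamma^2)$ and vanishes when $s_{l,i}=0$. This gives the rank bound. If $s_{l,i}^2\le1/2$, the logarithm is at most $2\Gamma^2s_{l,i}^2$. Otherwise it is at most $\ln n+\Gamma^2\le2s_{l,i}^2(\ln n+\Gamma^2)$. Now sum, using $\sum_{l,i}s_{l,i}^2=S$. \hfill$\square$

\section{Proof for Theorem~\ref{thm:size}}\label{app:size}

For a matrix $A$, define
\begin{equation}\label{eq:T}
G_A(z):=\tfrac12\|\phi(Az)\|^2,\qquad T_A(z):=z-\nabla G_A(z)=z-A^\top\phi(Az).
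\end{equation}
The function $G_A$ is convex and its gradient is $\|A\|^2$-Lipschitz. If $\|A\|^2\le2$, then $T_A$ is $1$-Lipschitz, because it is piecewise linear with symmetric Jacobians between $-I$ and $I$. The next two propositions are proved in Appendix~\ref{app:props}.

\begin{prop}[Sampling neurons]\label{prop:sample}
Let $A$ have $k$ orthonormal columns, let $0<\beta\le\alpha\le1/4$, and put $t=k/(\alpha\beta)$. There is a matrix $\widetilde A$ with at most $Ct\ln^3t$ rows such that $\|\widetilde A\|^2\le3/2$ and
\[
|G_{\widetilde A}(z)-G_A(z)|\le\alpha G_A(z)+\beta\|z\|^2\qquad\text{for all }z.
\]
\end{prop}

\begin{prop}[Stability of a gradient step]\label{prop:stab}
For such $A,\widetilde A$ and all $z,\tilde z$,
\begin{gather*}
\|T_A(z)\|^2\le\|z\|^2-G_A(z),\qquad\|T_{\widetilde A}(\tilde z)\|^2\le\|\tilde z\|^2-G_{\widetilde A}(\tilde z),\\
\|T_{\widetilde A}(\tilde z)-T_A(z)\|^2\le\|\tilde z-z\|^2+C\alpha\big(G_A(z)+G_{\widetilde A}(\tilde z)\big)+C\beta\big(\|z\|^2+\|\tilde z\|^2\big).
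\end{gather*}
\end{prop}

\noindent\emph{Proof for Theorem~\ref{thm:size}.}
Rescale the inputs so that $B+\epsilon=1$. Let $j\ge0$ be least with $2^j\ge\Gamma$, so that $2^j\le2\Gamma$. By homogeneity $f_w=2^j\gamma f_V$ for contractions $V_l$ with $\sum_l\|V_l\|_F^2\le S$. Put
\[
\tau=c_02^{-j},\qquad R=\lceil S/\tau^2\rceil,
\]
where $c_0\le1/8$ is an absolute constant fixed at the end. Note that $R\ge n$ and $R\ge\tau^{-2}$. We modify $f_V$ in steps, changing it by $\Oh(\tau)$ in the $\ell_\infty$ norm on the unit ball.

\emph{Step 1: truncation.}
Set to zero the rows of $V_n$ of norm at most $\tau$. This changes each output by at most $\tau$ and leaves at most $R$ nonzero rows. Next delete all singular values $v\le\tau$ from every layer, which keeps zero rows zero. A component $v\,ab^\top$ of the singular value decomposition of $V_l$ equals $E_l\big(\frac{v}{1-v^2}ab^\top\big)D_l$. The deletion is therefore a perturbation as in Proposition~\ref{prop:pert} with $\eta=2\tau$, and it costs at most $4\tau$. We keep the name $V_l$ for the new layers. Their ranks sum to at most $R$.

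\emph{Step 2: change of coordinates.}
For $1\le l<n$, let $U_l$ have $d_l\ge1$ orthonormal columns whose span contains the range of $V_l$ and the row space of $V_{l+1}$. We can ensure $\sum_{l=1}^{n-1}d_l\le2R+n\le3R$. Let $O$ have $d_0$ orthonormal rows, $1\le d_0\le R$, whose span contains the row space of $V_1$. With $A_l=-U_l$ we have $U_l^\top\phi(U_lz)=T_{A_l}(z)$. Hence
\[
f_V=C_n\circ T_{A_{n-1}}\circ C_{n-1}\circ\dots\circ T_{A_1}\circ C_1\circ O,
\]
where $C_1=U_1^\top V_1O^\top$, $C_l=U_l^\top V_lU_{l-1}$ and $C_n=V_nU_{n-1}$ are contractions.

\emph{Step 3: sampling.}
Replace $A_l$ by the matrix $\widetilde A_l$ of Proposition~\ref{prop:sample}, with $\alpha=\tau^2$ and $\beta_l=\tau^2d_l/(3R)$. It has $\Oh(R\tau^{-4}\ln^3R)$ rows. Fix an input in the unit ball, and let $z_l$ and $\tilde z_l$ be the arguments of $T_{A_l}$ and $T_{\widetilde A_l}$ in the two networks. The first line of Proposition~\ref{prop:stab} shows that these vectors lie in the unit ball, and that $\sum_lG_{A_l}(z_l)\le1$ and $\sum_lG_{\widetilde A_l}(\tilde z_l)\le1$. Summing the second line bounds the squared output error by $C(\alpha+\sum_l\beta_l)=\Oh(\tau^2)$.

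\emph{Step 4: rounding.}
Round the entries of all $C_l$ and $\widetilde A_l$ to a grid of mesh $R^{-C}$, so that each matrix moves by at most $\tau/n$ in norm. Each of the $2n-1$ maps then changes at $z$ by $\Oh(\tau/n)\|z\|$, still fixes $0$, and is $(1+\tau/n)$-Lipschitz. Their composition $F$ is therefore $\Oh(1)$-Lipschitz, and the rounding costs $\Oh(\tau)$.

The integers $j,R,d_l$, the positions of the nonzero rows of $C_n$, and all rounded entries have a prefix-free description of length
\[
\Oh\big(R^2\tau^{-4}\ln^4R+R\ln n_y\big).
\]

\emph{Step 5: the input map.}
Put $\theta=\tau/(\sqrt R+\sqrt{2\ln m})$. The prior draws a description, with probability at least $2^{-\text{length}}$, and a $d_0\times d$ matrix $O'$ with independent $\mathcal N(0,\theta^2)$ entries. It outputs
\[
g(x,y)=2^j\gamma\inf_{\|v\|\le\epsilon}M\big(F(O'x+v),y\big).
\]
The posterior fixes the description constructed above and centers the Gaussian matrix $O'$ at $O$. The Gaussian part of the divergence is $d_0/(2\theta^2)\le R(R+2\ln m)/\tau^2$.

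For each $x$, Gaussian concentration gives $\|O'x-Ox\|\le\tau$ with probability at least $1-1/m$. Moreover, $O$ maps the ball of radius $\epsilon$ onto the ball of radius $\epsilon$. On this event, therefore, $|g-\RM_w|\le C2^j\gamma\tau\le\gamma/2$, provided $c_0$ is small enough.

Finally, $R=\Oh(\Gamma^2S)$ and $\tau^{-1}=\Oh(\Gamma)$. If $R>m$, the theorem is trivial. Otherwise $\KL(Q\|P)=\Oh(\Gamma^8S^2\ln^4(mn_y))$, and Lemma~\ref{lem:pb} completes the proof. \hfill$\square$

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

The first part of the network retrieves one of many stored codewords. The second part checks a proof, supplied by the attacker, that a given bit of this codeword equals $1$. We use three standard facts.
\begin{itemize}
\item[(F1)] A matrix with at most $k$ rows and columns and independent centered entries in $[-1,1]$ has norm at most $C\sqrt k$ with probability at least $1-e^{-2k}$ \cite{vershynin}.
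\item[(F2)] If $p\ge Cs\ln(e\ell/s)$, then with probability at least $1/2$ a random $p\times\ell$ sign matrix $X$ satisfies $\|Xv\|^2\ge p\|v\|^2/2$ for all $s$-sparse $v$ \cite{baraniuk}.
\item[(F3)] For each $p$ there is a $2p\times p$ matrix $\Pi$ with orthonormal columns such that $\|\Pi v\|_1\ge c_K\sqrt{2p}\,\|v\|$ for all $v$, where $c_K\in(0,1]$ is absolute \cite{kashin}.
\end{itemize}
Let $k=2^q$ be the largest power of two not exceeding $H/(C_1\Lambda)$, for a large constant $C_1$, and let $L=\lceil S_0/(2H)\rceil$. Then $q\le2\Lambda$, $LH\le S_0$ and $L+4\le n$. By the hypothesis on $H$, we may assume that $k/\Lambda$ exceeds any given constant.

\emph{Step 1: a code.}
For $0\le t\le q$, split $\{1,\dots,k\}$ into dyadic blocks of length $\ell_t=2^{-t}k$. Let $\theta=cq^{-3}$ with $c$ small, and let $s_t=\lfloor\theta\ell_t\rfloor$. Choose a sign matrix with $\ell_t$ columns and $Cs_tq\le\ell_t$ rows that satisfies (F1) and (F2); it has no rows if $s_t=0$. Normalize it to norm one, and let $P_t$ apply it to every block of level $t$. Then $\|P_t\|\le1$, and
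\begin{equation}\label{eq:rip}
\|P_tv\|\ge\kappa\|v\|,\qquad\kappa:=c\sqrt\theta\le1,
\end{equation}
for every $s_t$-sparse $v$ supported in one block.

The matrices $P_t$ have $\Oh(\theta kq^2)$ rows in total, and each row takes at most $k+1$ values on $\{0,1\}^k$. So the tuple $(P_tb)_t$ takes at most $2^{k/2}$ values as $b$ ranges over $\{0,1\}^k$. It is therefore constant on some set $\mathcal K$ of size at least $2^{k/2}$. By the Sauer--Shelah lemma, $\mathcal K$ realizes every pattern on some set $\mathcal I$ of at least $k/10$ coordinates.

For $i\in\mathcal I$, let $\chi_t$ be $\ell_t^{-1/2}$ times the indicator of the level-$t$ block containing $i$. The vector $\sigma_t=P_t(b\odot\chi_t)$ is the same for all $b\in\mathcal K$. Both $\chi_t$ and $\sigma_t$ have norm at most one.

\emph{Step 2: checking a bit.}
Let $b\in\mathcal K$, and let $u\in\R^k$ satisfy $|u|=b/\sqrt k$. Absolute values and minima of vectors are entrywise. For $\xi=(\xi_0,\dots,\xi_q)$ with $\xi_t\in\R^k$, let $\mathrm{Res}(u,\chi,\sigma,\xi)$ be the concatenation, over all admissible $t$, of
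\[
\xi_0-|u|,\qquad|2\xi_t-\chi_t|-\chi_t,\qquad\xi_t-\min(\sqrt2\,\xi_{t-1},\chi_t),\qquad P_t\xi_t-\sigma_t,\qquad\xi_q-\chi_q .
\]
The choice $\xi_t^*=b\odot\chi_t$ annihilates the first four kinds of terms, and also the last one if $b_i=1$. It has $\|\xi^*\|\le\sqrt{q+1}$.

Put $\rho=\kappa\sqrt\theta/6\asymp q^{-3}$. We claim that
\begin{equation}\label{eq:sound}
b_i=0\quad\Longrightarrow\quad\|\mathrm{Res}(u,\chi,\sigma,\xi)\|>\rho\ \text{ for every }\xi .
\end{equation}
Suppose that $\|\mathrm{Res}\|\le\rho$. Round each entry of $\xi_t$ to the nearer of $0$ and the corresponding entry of $\chi_t$, and call the result $\hat\xi_t$. The second term gives $\|\hat\xi_t-\xi_t\|\le\rho/2$. We show by induction that $e_t:=\hat\xi_t-\xi_t^*$ has norm at most $2\rho/\kappa$.

For $t=0$ this follows from the first term. Given the bound for $t-1$, the third term yields
\[
\|e_t\|\le\tfrac32\rho+\sqrt2\big(\tfrac12\rho+2\rho/\kappa\big)\le6\rho/\kappa=\sqrt\theta .
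\]
The nonzero entries of $e_t$ lie in one block and have modulus $\ell_t^{-1/2}$, so $e_t$ is $s_t$-sparse. By \eqref{eq:rip} and the fourth term, $\kappa\|e_t\|\le\|P_t\hat\xi_t-\sigma_t\|\le\frac32\rho$. This completes the induction. The last term now gives $|1-b_i|=\|\chi_q-\xi^*_q\|\le\frac32\rho+2\rho/\kappa<1$, which proves \eqref{eq:sound}.

\emph{Step 3: storing codewords.}
Let $p=(l,j)$ range over $\{1,\dots,L\}\times\{1,\dots,k\}$, a set of at most $S_0$ indices. Put $\mu=C\sqrt{\Lambda/k}\le1/6$. By Hoeffding's inequality, (F1) and a union bound, we can fix addresses $a_p\in\{\pm k^{-1/2}\}^k$ with two properties. First, $|\langle a_p,a_{p'}\rangle|\le\mu$ for $p\ne p'$. Second, for each $l$ the matrix with rows $a_{l,j}$ has norm $\Oh(1)$.

Now let $b_p\in\mathcal K$ be arbitrary codewords. Giving random signs to the entries of $b_p/\sqrt k$ produces, by the same argument, vectors $u_p$ with the same two properties. Let $A_l$ have the rows $\lambda r_{l,j}$, where
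\[
r_p=(a_p,\,-u_p,\,-k^{-1/2})
\]
and the absolute constant $\lambda\le1$ ensures $\|A_l\|\le1$.

Apply the maps $T_{A_1},\dots,T_{A_L}$ of \eqref{eq:T} in turn to $z_p=(a_p,0,3\mu\sqrt k)$, where $p=(l,j)$. We have $\langle r_p,z_p\rangle=1-3\mu$, while $\langle r_{p'},z_p\rangle\le-2\mu$ for $p'\ne p$. So the first $l-1$ maps fix $z_p$, and the $l$-th sends it to $z_p-\omega r_p$, where $\omega=\lambda^2(1-3\mu)\in[\lambda^2/2,1]$. The later maps fix this point, since $\langle r_{p'},z_p-\omega r_p\rangle\le-2\mu+2\omega\mu\le0$. The middle block of the result is $\omega u_p$.

We enlarge the state to
\[
x_{p,i}=(z_p,\chi,\sigma,0,1)\in\R^{d'},\qquad d'=\Oh(kq),
\]
where $\chi,\sigma$ belong to $i\in\mathcal I$ and the zero block has the size of $\xi$. We pad each $A_l$ with zero columns, so that the new coordinates are left unchanged. Let $\epsilon=c\rho\le1/4$ with $c$ small. Let $x^*_{p,i}$ be $x_{p,i}$ with the zero block replaced by $\epsilon\xi^*/\sqrt{q+1}$, where $\xi^*$ is formed from $b_p$. Then $\|x^*_{p,i}-x_{p,i}\|\le\epsilon$. All states on the trajectories of these points have norm $\Oh(\sqrt\Lambda)$.

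\emph{Step 4: implementation by contractions.}
Let $D_l=(I-A_l^\top A_l)^{1/2}$, and let $\Theta$ be an orthogonal matrix. The linear map
\[
J_l(x,\zeta)=\Big(-A_lx,\ \ \frac{\zeta\mathbf 1/\sqrt{d'}+\Theta D_lx}{\sqrt2},\ \ \frac{\zeta\mathbf 1/\sqrt{d'}-\Theta D_lx}{\sqrt2}\Big)
\]
is an isometry. If $\|\Theta D_lx\|_\infty\le\zeta/\sqrt{d'}$, its last two blocks are nonnegative, and so
\[
J_l^\top\phi\big(J_l(x,\zeta)\big)=(T_{A_l}(x),\zeta).
\]
The trajectories of all $x_{p,i}$ and $x^*_{p,i}$ contain $S_0^{\Oh(1)}$ states. By concentration on the sphere, a random $\Theta$ satisfies the condition at all of them with positive probability when $\zeta=C\Lambda$. Fix such a $\Theta$.

The data points are $(x_{p,i},\zeta)$. They do not depend on the codewords, and their norms are at most some $B=\Oh(\Lambda)$. The first $L$ weight matrices are the contractions $J_1,J_2J_1^\top,\dots,J_LJ_{L-1}^\top$.

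The next three matrices do the following. They apply $J_L^\top$, multiply the middle block of $z$ by $1/\omega$ to obtain $u$, and multiply the proof block by $\sqrt{q+1}/\epsilon$ to obtain $\xi$. One hidden layer computes $\mathrm{Res}$, using
\[
a=\phi(a)-\phi(-a),\qquad|a|=\phi(a)+\phi(-a),\qquad\min(a,a')=a-\phi(a-a').
\]
A second hidden layer computes the normalized $\ell_1$ norm in (F3), a number $\Delta\ge c_K\|\mathrm{Res}\|$ that vanishes with $\mathrm{Res}$. The last coordinate $\iota$ of the state, which equals $1$ at the data points, is carried along. The first of these three matrices has norm $\Oh(\sqrt q/\epsilon)$, and the other two have norm $\Oh(1)$.

We pass $(\Delta,\iota)$ through $2\times2$ identity layers, and let layer $n$ output $(\Delta-2\gamma\iota,\,0)$, where $\gamma=c_K\rho/8$. All widths are $\Oh(kq)$, which is at most $H/8$ for large $C_1$. Hence
\[
S(w)\le(L+3)H/8+2n\le S_0,\qquad\Gamma(w)=\Oh\big(\Lambda\sqrt q/\rho^2\big)=\Oh(\Lambda^8).
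\]

\emph{Step 5: the gap.}
Give every data point the label $1$. If bit $i$ of $b_p$ is $1$, the attack $x^*_{p,i}$ yields $\Delta=0$ and $\iota=1$, so the robust margin is negative.

Suppose that this bit is $0$. The first $L$ layers followed by $J_L^\top$ form a $1$-Lipschitz map, so any attack moves the resulting state by at most $\epsilon$. The map $\mathrm{Res}$ is $\Oh(1)$-Lipschitz in $(u,\chi,\sigma)$, and \eqref{eq:sound} holds for every $\xi$. Thus $\|\mathrm{Res}\|\ge\rho-C\epsilon\ge\rho/2$. This gives $\Delta\ge4\gamma$, while $\iota\le5/4$, so the robust margin exceeds $\gamma$.

There are $N=Lk|\mathcal I|\ge cS_0H/\Lambda^2$ data points, and their bits can be prescribed arbitrarily. Take the uniform distribution on them. Given a sample, assign the bit $1$ to exactly those points whose empirical frequency is below $1/N$. Then $\La_0-\Lh_\gamma$ equals the total variation distance between the empirical and uniform distributions. Its expectation is $\frac N{2m}\E|X-m/N|$ with $X\sim\mathrm{Bin}(m,1/N)$, and this is at least $c\min\{1,\sqrt{N/m}\}$. \hfill$\square$

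\section{Proof for propositions}\label{app:props}

\noindent\emph{Proof for Proposition~\ref{prop:pert}.}
Consider one layer. Since $VV^\top+E^2=I$, the block matrix $[V\ \ E]$ has norm one, that is,
\begin{equation}\label{eq:julia}
\|Va+Eb\|^2\le\|a\|^2+\|b\|^2 .
\end{equation}
Writing $\widetilde V\tilde a-Va=V(\tilde a-a)+E(KD\tilde a)$, we obtain
\begin{equation}\label{eq:err}
\|\widetilde V\tilde a-Va\|^2\le\|\tilde a-a\|^2+\eta^2\|D\tilde a\|^2 .
\end{equation}
The singular value decomposition gives $EV=VD$. Therefore
\begin{equation}\label{eq:loss}
\begin{aligned}
\|\widetilde V\tilde a\|^2&=\|V\tilde a\|^2+2\langle VD\tilde a,KD\tilde a\rangle+\|EKD\tilde a\|^2\\
&\le\|\tilde a\|^2-(1-2\eta-\eta^2)\|D\tilde a\|^2\le\|\tilde a\|^2-\tfrac14\|D\tilde a\|^2 .
\end{aligned}
\end{equation}
In particular, $\widetilde V$ is a contraction.

Let $\tilde a_l$ be the input of layer $l$ in the perturbed network. The ReLU increases neither norms nor distances. Summing \eqref{eq:loss} over the layers gives $\sum_l\|D_l\tilde a_l\|^2\le4\|x\|^2$. Summing \eqref{eq:err} then gives $\|f_{\widetilde V}(x)-f_V(x)\|^2\le4\eta^2\|x\|^2$. \hfill$\square$

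\medskip
\noindent\emph{Proof for Proposition~\ref{prop:sample}.}
Draw $N=\lceil Ct\ln^3t\rceil$ rows independently, taking the row $a_j$ of $A$ with probability $\|a_j\|^2/k$. Rescale each to length $\sqrt{k/N}$, and let them form $\widetilde A$. Then $\E\|\phi(\widetilde Az)\|^2=\|\phi(Az)\|^2$. Put
\[
\mathcal Z=\{z:\|\phi(Az)\|\le1,\ \|z\|^2\le\alpha/\beta\},\qquad
\Delta=\sup_{z\in\mathcal Z}\big|\|\phi(\widetilde Az)\|^2-\|\phi(Az)\|^2\big| .
\]
By symmetrization, $\E\Delta\le2\E\sup_{\mathcal Z}|\sum_i\varepsilon_i\phi(\langle\tilde a_i,z\rangle)^2|$ for independent signs $\varepsilon_i$. Given the rows, this process vanishes at $0\in\mathcal Z$ and is subgaussian for the metric $2\sqrt{1+\Delta}\,\|\widetilde A(z-z')\|_\infty$.

In the seminorm $\|\widetilde A\,\cdot\|_\infty$, the set $\mathcal Z$ has radius at most $r:=\sqrt{k\alpha/(N\beta)}=\alpha\sqrt{t/N}$. For $u\le1$, the logarithm of its covering number at radius $ur$ is at most $C\min\{k\ln(3/u),\,u^{-2}\ln N\}$. The first bound is volumetric. The second is the dual Sudakov inequality \cite{lt}, by which the unit Euclidean ball has log-covering number at most $C(\E\|g\|_*/s)^2$ at radius $s$ in a seminorm $\|\cdot\|_*$, with $g$ standard Gaussian.

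Dudley's entropy integral, split at $u=1/k$, and Jensen's inequality now give
\[
\E\Delta\le C\alpha\sqrt{t/N}\,\ln^{3/2}N\,\sqrt{1+\E\Delta}.
\]
Hence $\E\Delta\le\alpha/4$ if the constant in $N$ is large. The same argument on the unit ball, with the identity in place of $\phi$, gives $\E\|\widetilde A^\top\widetilde A-I\|\le\alpha/4$. By Markov's inequality, some draw makes both quantities at most $\alpha$. For this draw $\|\widetilde A\|^2\le3/2$, and homogeneity gives
\[
\big|\|\phi(\widetilde Az)\|^2-\|\phi(Az)\|^2\big|\le\max\{\alpha\|\phi(Az)\|^2,\ \beta\|z\|^2\}
\]
for all $z$. \hfill$\square$

\medskip
\noindent\emph{Proof for Proposition~\ref{prop:stab}.}
Write $G=G_A$ and $\widetilde G=G_{\widetilde A}$, and put $g=\nabla G(z)$ and $\tilde g=\nabla\widetilde G(\tilde z)$. We have $\langle g,z\rangle=2G(z)$ and $\|g\|^2\le3G(z)$, and likewise for $\tilde g$. This proves the first line.

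Put $e=\tilde g-g$ and $v=\tilde z-z$, and consider the points $p=\tilde z-e/2$ and $p'=z+e/2$. Both functions are convex with $2$-Lipschitz gradients. Bounding one from below by convexity and the other from above by smoothness gives
\begin{align*}
G(p)-\widetilde G(p)&\ge G(z)-\widetilde G(\tilde z)+\langle g,v\rangle+\tfrac14\|e\|^2,\\
\widetilde G(p')-G(p')&\ge\widetilde G(\tilde z)-G(z)-\langle\tilde g,v\rangle+\tfrac14\|e\|^2 .
\end{align*}
The right sides sum to $\frac12(\|v-e\|^2-\|v\|^2)$, and $v-e=T_{\widetilde A}(\tilde z)-T_A(z)$. It remains to bound the left sides.

Since $\alpha\le1/4$, the hypothesis implies $|G-\widetilde G|\le2\alpha\min\{G,\widetilde G\}+2\beta\|\cdot\|^2$. The functions $\sqrt G$ and $\sqrt{\widetilde G}$ are $1$-Lipschitz, and
\[
\|e\|^2\le6\big(G(z)+\widetilde G(\tilde z)\big)\le6\big(\|z\|^2+\|\tilde z\|^2\big).
\]
Hence $\widetilde G(p)+G(p')\le C(G(z)+\widetilde G(\tilde z))$ and $\|p\|^2+\|p'\|^2\le C(\|z\|^2+\|\tilde z\|^2)$. The second line follows. \hfill$\square$

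\end{document}
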